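\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}

\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Generalized Gearhart-Koshy acceleration on random mirrored Kaczmarz cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Gearhart-Koshy acceleration follows each Kaczmarz cycle with an
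exact minimization of the error over an affine space that contains the last
$\ell$ iterates.
Rieger showed that this step is cheap and never worse than the cycle alone.

We determine how much is gained when $N$ rows are drawn at random once and are
then traversed forward and backward in every cycle.
The search with $\ell=2$ is then optimal over all previous iterates.
For every consistent system with $m$ normalized rows and singular values
$\sigma_i$, its worst-case error is, with high probability, that of the
conjugate gradient method for eigenvalues within absolute constant factors of
$\min\{1,N\sigma_i^2/m\}$.
A length $N$ that is nearly linear in $m$ always suffices.

The main step is a two-sided spectral estimate for products of independent
random projectors.
It lowers the guaranteed number of projections per digit from order $\kappa^2$
to order $N+\kappa\sqrt N$, where $\kappa$ is the scaled condition number, and
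it shows that the search profits from gaps between the singular values.
\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kaczmarz} solves a consistent system $Ax=b$ by
projecting onto the solution sets of the individual equations one after another.
Suppose that $A$ has $m$ rows of unit length and nonzero singular values
$\sigma_1\le\ldots\le\sigma_n$, and let $\kappa:=\sqrt m/\sigma_1$.
Strohmer and Vershynin \cite{Strohmer} proved that $O(\kappa^2)$ projections
per digit of accuracy suffice when the rows are picked at random.

Momentum of Nesterov type reduces this number to $O(\kappa\sqrt m)$, see
\cite{Lee} and \cite{Liu}, and \cite{Gower} for a refinement.
The parameters of these methods depend on $\sigma_1$, and their guarantees do
not improve when the small singular values are few or clustered.
Block methods that exploit large outlying singular values were developed in
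\cite{Derezinski}.
Krylov methods such as Craig's method adapt to the whole spectrum, but their
error bounds deteriorate with $\sigma_n$, which can be of order $\sqrt m$.

\medskip

A different approach goes back to Gearhart and Koshy \cite{Gearhart} and Tam
\cite{Tam}, who minimize the error along the direction of a full cycle.
Rieger \cite{Rieger} extended their line-search to the affine hull of $\ell$
iterates and the result of one more cycle.
His main results, Theorems 10 and 14 in \cite{Rieger}, state that the minimizer
can be computed in $O(\ell n)$ operations and give the error reduction in terms
of quantities observed at runtime.
The resulting a priori guarantee is that of the underlying method, which is
$O(\kappa^2)$ projections per digit in the random case.

The search was carried over to sketching methods in \cite{Sun:Han}.
Linear convergence for every $\ell$ and several row orders was proved in
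\cite{Wang}, where the gain over the plain cycle again depends on the iterates.
The work closest to ours is that of Hegland and Rieger \cite{Hegland}.
They identify the search with $\ell=\infty$ as a Krylov method for a matrix $C$
associated with the cycle, and for symmetric cycles, they prove a Chebyshev
bound in terms of the condition number of $C$.
They note that they know of no result relating this number to that of $A$.

Some one-sided information is available.
When every row is visited once in each direction, the estimates of Oswald and
Zhou \cite{Oswald:15,Oswald:17} bound the smallest eigenvalue of $C$ from below
by a multiple of $\sigma_1^2/(\sigma_n^2\log 2m)^2$.
Together with \cite{Hegland}, this gives $O(\kappa\sqrt m\,\sigma_n^2\log 2m)$
projections per digit.
The factor $\sigma_n^2$ lies between $m/n$ and $m$, and an example of Sun and Ye
\cite{Sun:Ye} shows that no permutation of the rows removes it from the
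eigenvalue estimate.

\medskip

In this paper, we locate all eigenvalues of $C$ for a cycle that is obtained by
drawing $N$ rows with replacement and appending the same rows in reverse order.
With high probability, they satisfy
\[c\,\mu_i\le\lambda_i(C)\le 9\mu_i,\qquad
\mu_i:=\frac{N\sigma_i^2}{m+N\sigma_i^2},\qquad i=1,\ldots,n,\]
with an absolute constant $c>0$.
A length $N$ of order $m\log n\log\log n$ suffices for every matrix, whatever
its condition number, and this is optimal up to the iterated logarithm.
On such a cycle, Rieger's algorithm with $\ell=2$ produces the iterates of
$\ell=\infty$, and its worst-case error is given by the polynomial minimax
problem on these eigenvalues, see Theorem \ref{main}.
It needs $O(N+\kappa\sqrt N)$ projections per digit without any spectral
information, and far fewer when the small singular values are few or clustered.
This answers the question from \cite{Hegland} for random cycles.

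The difficulty is the lower bound.
Norm estimates for products of random projectors as in \cite{Huang} become
effective when $N$ is of order $\kappa^2\log n$, which leaves nothing to
accelerate.
We need a relative estimate for much shorter products, like the one known for
sums of random matrices \cite{Rudelson}.
We obtain it by comparing the cycle with a well-conditioned auxiliary cycle
that uses the same rows in a different inner product.

\section{Preliminaries}

Let $A=(a_1,\ldots,a_m)^T\in\R^{m\times n}$ and $b\in\mc R(A)$.
Scaling an equation does not change its solution set, so we assume $\|a_j\|=1$
and write
\[P_j(x):=x+(b_j-a_j^Tx)a_j,\qquad j=1,\ldots,m.\]
All iterates will remain in $x_0+\mc R(A^T)$.
After choosing orthonormal coordinates in this space, we may assume that $A$ has
rank $n$, so that the solution $x^*$ is unique.
For a general matrix, the number $n$ in our error estimates is the rank, and
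$x^*$ is the solution closest to $x_0$.
We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and
$\|x\|_X^2:=x^TXx$.

\medskip

A cycle is a composition $P$ of finitely many of the maps $P_j$, with
repetitions allowed.
It is an ordinary Kaczmarz cycle for the system that lists the corresponding
equations.
If $\rho(x)$ denotes the sum of the squared lengths of the steps that lead from
$x$ to $P(x)$, then Lemma 1 in \cite{Rieger} states that
\begin{equation}\label{gamma}
2\langle x^*-x,P(x)-x\rangle=\rho(x)+\|P(x)-x\|^2.
\end{equation}
This identity makes it possible to carry out the affine search
\begin{equation}\label{search}
x_{k+1}:=\argmin_{\xi\in\aff(x_{j_k},\ldots,x_k,P(x_k))}\|\xi-x^*\|,
\qquad j_k:=\max\{k-\ell+1,0\},
\end{equation}
without knowing $x^*$.
We allow $\ell=\infty$, in which case $j_k=0$.

\medskip

We will use two published matrix inequalities.
The first is the Lieb-Thirring inequality, see \cite{Araki}, which states that
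\begin{equation}\label{LT}
\tr((XY)^p)\le\tr(X^pY^p)
\end{equation}
for all positive semidefinite $X,Y$ and all integers $p\ge1$.
The second is the matrix Freedman inequality, Theorem 1.2 in \cite{Tropp}.
Let $\E_{t-1}$ denote the expectation conditional on the first $t-1$ steps of a
filtration.
If $Y_1,\ldots,Y_N$ are symmetric $n\times n$ martingale differences with
$Y_t\preceq RI$ and $\sum_t\E_{t-1}Y_t^2\preceq vI$ almost surely, then
\[\Prob\Big(\lambda_{\max}\big({\textstyle\sum_t}Y_t\big)\ge u\Big)
\le n\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big)\qquad\forall\,u\ge0.\]
We need it in the following form.

\begin{lemma}\label{chernoff}
Let $X_1,\ldots,X_N$ be adapted symmetric $n\times n$ matrices with
$0\preceq X_t\preceq\Lambda I$ and $\E_{t-1}X_t\preceq I$.
Then $\sum_tX_t\preceq 2NI$ holds with probability at least
$1-n\exp(-3N/(8\Lambda))$.
\end{lemma}

\begin{proof}
The differences $Y_t:=X_t-\E_{t-1}X_t$ satisfy $Y_t\preceq\Lambda I$ and
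$\E_{t-1}Y_t^2\preceq\E_{t-1}X_t^2\preceq\Lambda I$.
Take $R=\Lambda$, $v=N\Lambda$ and $u=N$.
\end{proof}

\section{Affine search on mirrored cycles}

Given indices $i_1,\ldots,i_N\in\{1,\ldots,m\}$, we consider the mirrored cycle
\begin{equation}\label{mirror}
P:=P_{i_1}\circ\ldots\circ P_{i_N}\circ P_{i_N}\circ\ldots\circ P_{i_1}.
\end{equation}
With the projectors $Q_t:=a_{i_t}a_{i_t}^T$, we define
\begin{equation}\label{ZC}
Z_0:=I,\qquad Z_t:=(I-Q_t)Z_{t-1},\qquad C_t:=I-Z_t^TZ_t,\qquad C:=C_N.
\end{equation}
Then $0\preceq C\preceq I$, and since $P(x)-x^*=Z_N^TZ_N(x-x^*)$, we have
\[P(x)-x=C(x^*-x).\]

Combining symmetric cycles with conjugate gradients is an idea of Bj\"orck and
Elfving \cite{Bjorck}.
For $\ell=\infty$, identity \eqref{krylov} below is Theorem 11 in
\cite{Hegland}.
The reduction to $\ell=2$ is the classical argument for short recurrences, and
the sharpness of the minimax bound for conjugate gradients is due to Greenbaum
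\cite{Greenbaum}.
By $\Pi_k$ we denote the set of real polynomials $\phi$ of degree at most $k$
with $\phi(0)=1$.

\begin{proposition}\label{short}
Let $C$ be positive definite with eigenvalues $\lambda_1\le\ldots\le\lambda_n$,
and let $\ell\ge2$.
With $e_k:=x^*-x_k$ and $\mc K_k:=\spn(Ce_0,\ldots,C^ke_0)$, the iterates
\eqref{search} satisfy
\begin{equation}\label{krylov}
x_k=\argmin_{\xi\in x_0+\mc K_k}\|\xi-x^*\|.
\end{equation}
In particular, they do not depend on $\ell$, and we have
\begin{equation}\label{minimax}
\sup_{x_0\neq x^*}\frac{\|x_k-x^*\|}{\|x_0-x^*\|}
=\min_{\phi\in\Pi_k}\max_{1\le i\le n}|\phi(\lambda_i)|.
\end{equation}
\end{proposition}

\begin{proof}
Statement \eqref{krylov} means that $x_k\in x_0+\mc K_k$ and
$e_k\perp\mc K_k$, and it holds for $k=0$.
Assume that it holds for $0,\ldots,k$.
If $e_k=0$, then $x_{k+1}=x^*$, and it holds for $k+1$.
Otherwise, put $d:=Ce_k$ and $q:=x_k-x_{k-1}$, with the conventions $q:=0$ and
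$\mc K_{-1}:=\{0\}$ when $k=0$.

The vectors $e_k$ and $q$ are orthogonal to $\mc K_{k-1}$ by the induction
hypothesis.
So is $d$, because $C$ is symmetric and $C\mc K_{k-1}\subset\mc K_k$.
We have $d\in\mc K_{k+1}$, and $\langle e_k,d\rangle>0$ shows that
$d\notin\mc K_k$.
For $k\ge1$, the vector $q\in\mc K_k$ is nonzero, since
$\|e_k\|\le\|(I-C)e_{k-1}\|<\|e_{k-1}\|$.
The dimensions of consecutive Krylov spaces differ by at most one, so
\[\mc K_{k+1}=\mc K_{k-1}+\spn(q,d).\]
Let $x'$ be the point in $x_k+\spn(q,d)$ closest to $x^*$.
Then $x^*-x'$ is orthogonal to $q$, $d$ and $\mc K_{k-1}$, so $x'$ is also the
closest point in $x_0+\mc K_{k+1}$.
The search space in \eqref{search} lies between these two affine spaces,
which gives $x_{k+1}=x'$ and completes the induction.

By \eqref{krylov}, we have
\[\|e_k\|^2=\min_{\phi\in\Pi_k}\|\phi(C)e_0\|^2
=\|e_0\|^2\min_{\phi\in\Pi_k}\sum_{i=1}^n\omega_i\phi(\lambda_i)^2,\]
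where the $\omega_i$ are the squared coordinates of $e_0/\|e_0\|$ in an
orthonormal eigenbasis of $C$.
The vector $\omega$ ranges over the unit simplex, and the sum is linear in
$\omega$ and convex in $\phi$.
Hence the minimax theorem yields \eqref{minimax}.
\end{proof}

In view of \eqref{gamma} and $e_k\perp q$, the point $x'$ is found by one
orthogonalization and one line-search.
Algorithm \ref{alg} displays this case $\ell=2$ of the method from
\cite{Rieger} in the Gram-Schmidt form used in \cite{Hegland} and \cite{Wang}.

\begin{algorithm}
\caption{Affine search with $\ell=2$ on a mirrored cycle
(complexity: $2N$ projections and $O(n)$ further flops per cycle)}\label{alg}
\KwIn{$A\in\R^{m\times n}$, $b\in\R^m$, $x_0\in\R^n$, indices $i_1,\ldots,i_N$}
\For{$k=0$ \KwTo $\infty$}{
  run the cycle \eqref{mirror} to obtain $P(x_k)$ and $\rho(x_k)$\;
  $d\gets P(x_k)-x_k$\;
  \lIf{$d=0$}{\Return $x_k$}
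  $\gamma\gets\frac12(\rho(x_k)+\|d\|^2)$\;
  \lIf{$k>0$}{$d\gets d-(q^Td/\|q\|^2)q$}
  $q\gets(\gamma/\|d\|^2)d$\;
  $x_{k+1}\gets x_k+q$\;
}
\end{algorithm}

\section{Estimates for arbitrary cycles}\label{sec:det}

It remains to locate the eigenvalues of $C$.
In this section, the matrices $Q_1,\ldots,Q_N$ in \eqref{ZC} are arbitrary
orthogonal projectors on $\R^n$, of any rank.
For $e\in\R^n$, the steps $r_t:=Q_tZ_{t-1}e$ satisfy
\begin{equation}\label{energy}
e-Z_Ne=\sum_{t=1}^Nr_t\qquad\text{and}\qquad\|e\|_C^2=\sum_{t=1}^N\|r_t\|^2,
\end{equation}
where the second identity follows from the Pythagorean theorem.
Given a positive definite matrix $H$, we introduce the weights
\[W_s:=I+(sH)^{-1},\qquad s>0.\]
They commute with $H$ and satisfy
\begin{equation}\label{scale}
I\preceq W_s\preceq W_{s'}\preceq(s/s')W_s\qquad\text{for }0<s'\le s.
\end{equation}

An upper bound for $C$ holds regardless of the order of the projectors.

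\begin{lemma}\label{upper}
If $\sum_tQ_t\preceq 2NH$, then we have $C\preceq 9W_N^{-1}$ and
\begin{equation}\label{move}
\|e-Z_Ne\|^2\le(4+8N/s)\,e^TW_s^{-1}e\qquad\forall\,e\in\R^n,\ s>0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{energy} and the Cauchy-Schwarz inequality, the number
$\eta:=\|e\|_C^2+\|e-Z_Ne\|^2$ satisfies
\[\eta=2\langle e,e-Z_Ne\rangle=2\sum_t\langle Q_te,r_t\rangle
\le2\sqrt{2N}\,\|e\|_H\sqrt\eta,\]
so $\eta\le8N\|e\|_H^2$.
Hence both seminorms $g(e)=\|e\|_C$ and $g(e)=\|e-Z_Ne\|$ satisfy
$g(e)^2\le8N\|e\|_H^2$.
They also satisfy $g(e)^2\le\beta\|e\|^2$ with $\beta=1$ and $\beta=4$,
respectively.
Writing $e=u+(sH)^{-1}u$ with $u:=W_s^{-1}e$, we obtain
\[g(e)\le\sqrt\beta\,\|u\|+\sqrt{8N/s}\,\|u\|_{(sH)^{-1}}
\le\sqrt{\beta+8N/s}\,\|u\|_{W_s}.\]
Since $\|u\|_{W_s}^2=e^TW_s^{-1}e$, both statements follow.
\end{proof}

A lower bound for $C$ says that $e$ can be recovered stably from the steps
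$r_t$.
As in the duality between observability and controllability in linear systems
theory, it can be proved by steering a vector towards zero with moves in the
ranges of the $Q_t$.

\begin{lemma}\label{path}
Let $w_0,\ldots,w_N\in\R^n$ satisfy $w_t-w_{t-1}\in\mc R(Q_t)$ for all $t$.
Then we have
\[\langle e,w_0\rangle\le\langle Z_Ne,w_N\rangle
+\|e\|_C\Big(\sum_{t=1}^N\|Q_tw_{t-1}\|^2\Big)^{1/2}\qquad\forall\,e\in\R^n.\]
\end{lemma}

\begin{proof}
The vector $Z_te=Z_{t-1}e-r_t$ is orthogonal to $\mc R(Q_t)$, so
\[\langle Z_te,w_t\rangle=\langle Z_te,w_{t-1}\rangle
=\langle Z_{t-1}e,w_{t-1}\rangle-\langle r_t,Q_tw_{t-1}\rangle.\]
Sum over $t$, and use the Cauchy-Schwarz inequality and \eqref{energy}.
\end{proof}

\section{Estimates for random cycles}\label{sec:rand}

In this section, let $Q_1,Q_2,\ldots$ be independent and identically distributed
orthogonal projectors on $\R^n$ with finitely many possible values.
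We assume that
\begin{equation}\label{assume}
H:=\E Q_1\text{ is positive definite}\qquad\text{and}\qquad Q_t\preceq\Lambda H
\end{equation}
for some number $\Lambda$.
Taking expectations shows that $\Lambda\ge1$.
The second condition means that $\|H^{-1/2}Q_t\|^2\le\Lambda$, or equivalently
$Q_tH^{-1}Q_t\preceq\Lambda Q_t$, and therefore
\begin{equation}\label{QWQ}
Q_t\preceq Q_tW_sQ_t\preceq2Q_t\qquad\forall\,s\ge\Lambda.
\end{equation}

Our first application of Lemma \ref{path} bounds the resolvent of $C_T$ in
expectation.

\begin{lemma}\label{resolvent}
For every even integer $T\ge2$ and every $p>0$, we have
\[\E(I+pC_T)^{-1}\preceq\Big(\frac2p+\exp\Big(-\frac{T}{4\Lambda}\Big)\Big)W_{T/4}.\]
\end{lemma}

\begin{proof}
Fix $w_0\in\R^n$, put $s_t:=\Lambda+\max\{T/4-t/2,0\}$, and define
\[w_t:=w_{t-1}-\tfrac12Q_tW_{s_{t-1}}w_{t-1},\qquad
f_t:=\E\|w_t\|_{W_{s_t}}^2.\]
We abbreviate $s=s_{t-1}$, $W=W_s$ and $w=w_{t-1}$.
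By \eqref{QWQ}, we have
\[\|w_t\|_W^2=\|w\|_W^2-\|Q_tWw\|^2+\tfrac14\|Q_tWw\|_W^2
\le\|w\|_W^2-\tfrac12\|Q_tWw\|^2.\]
The vector $w$ is independent of $Q_t$, and
\[WHW=H+2s^{-1}I+s^{-2}H^{-1}\succeq H+s^{-1}W,\]
so that $\E\|Q_tWw\|^2\ge\E\|Q_tw\|^2+f_{t-1}/s$.
It follows that
\[\E\|w_t\|_W^2+\tfrac12\E\|Q_tw\|^2\le\Big(1-\frac1{2s}\Big)f_{t-1}.\]
Multiplying by $s_{t-1}/s_t\ge1$ and using \eqref{scale}, we find
\[f_t+\tfrac12\E\|Q_tw_{t-1}\|^2\le\frac{s_{t-1}-1/2}{s_t}f_{t-1}.\]
The fraction equals $1$ for $t\le T/2$ and $1-1/(2\Lambda)$ for $t>T/2$.
Hence
\begin{equation}\label{cost}
\sum_{t=1}^T\E\|Q_tw_{t-1}\|^2\le2f_0,\qquad
\E\|w_T\|^2\le f_T\le\exp\Big(-\frac T{4\Lambda}\Big)f_0.
\end{equation}

For each outcome, we now apply Lemma \ref{path} with $N=T$ and
$e:=(I+pC_T)^{-1}w_0$.
Since $\|Z_T\|\le1$, the Cauchy-Schwarz inequality gives
\[\langle e,w_0\rangle\le\big(\|e\|^2+p\|e\|_{C_T}^2\big)^{1/2}
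\Big(\|w_T\|^2+\frac1p\sum_{t=1}^T\|Q_tw_{t-1}\|^2\Big)^{1/2}.\]
The first factor equals $\langle e,w_0\rangle^{1/2}$, so
\[w_0^T(I+pC_T)^{-1}w_0\le\|w_T\|^2+\frac1p\sum_{t=1}^T\|Q_tw_{t-1}\|^2.\]
The statement follows from \eqref{cost} and $f_0\le\|w_0\|_{W_{T/4}}^2$.
\end{proof}

When $H$ is bounded from below, this estimate controls a high moment of the
operator norm of $Z_N$.

\begin{lemma}\label{contract}
Let $H\succeq\tau^{-1}I$ with $\tau>0$.
Let $T\ge2$ be an even integer, and let $p$ be an integer with
$p\ge6+24\tau/T$ and $T\ge4\Lambda\log p$.
Then we have
\[\E\|Z_N\|^{2p}\le n\,2^{-\lfloor N/T\rfloor}\qquad\forall\,N\ge1.\]
\end{lemma}

\begin{proof}
Since $(1-\lambda)^p\le(1+p\lambda)^{-1}$ on $[0,1]$, Lemma \ref{resolvent}
yields
\[\E(I-C_T)^p\preceq\frac3p\Big(1+\frac{4\tau}T\Big)I\preceq\frac12I.\]
Let $\Gamma_j:=Z_{jT}Z_{jT}^T$.
We have $Z_{(j+1)T}=YZ_{jT}$ with a matrix $Y$ that is independent of $\Gamma_j$
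and for which $Y^TY$ is distributed like $I-C_T$.
By \eqref{LT}, we obtain
\[\E\tr\Gamma_{j+1}^p=\E\tr\big((\Gamma_jY^TY)^p\big)
\le\E\tr\big(\Gamma_j^p(Y^TY)^p\big)\le\tfrac12\E\tr\Gamma_j^p.\]
Finally, we have $\tr\Gamma_0^p=n$ and
$\|Z_N\|^{2p}\le\tr\Gamma_{\lfloor N/T\rfloor}^p$.
\end{proof}

Lemma \ref{contract} is useful only when $N$ exceeds $\tau$.
We will therefore apply it to projectors onto the same subspaces in a different
inner product, for which $\tau$ can be chosen freely.
A second application of Lemma \ref{path} transfers the result to the original
projectors.

\begin{theorem}\label{spectral}
There are absolute constants $c_0,c_1>0$ with the following property.
Assume \eqref{assume}, let $\delta\in(0,1)$ and $L:=\log(8n/\delta)$, and let
$N\ge c_0\Lambda L\log L$.
Then, with probability at least $1-\delta$, we have
\begin{equation}\label{two:sided}
c_1NH(I+NH)^{-1}\preceq I-Z_N^TZ_N\preceq9NH(I+NH)^{-1}.
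\end{equation}
\end{theorem}

\begin{proof}
We show that $c_0=10^5$ and $c_1=2^{-28}$ are admissible.
Note that $NH(I+NH)^{-1}=W_N^{-1}$.
We put $\tau:=2^{-12}N\ge\Lambda$ and $W:=W_\tau$.

\medskip

a) \emph{The auxiliary cycle.}
Write $Q_t=V_tV_t^T$, where $V_t$ has orthonormal columns, and let
\[\hat Q_t:=W^{1/2}V_t(V_t^TWV_t)^{-1}V_t^TW^{1/2}\]
be the orthogonal projector onto $W^{1/2}\mc R(Q_t)$.
These projectors are again independent and identically distributed.
We define $\hat Z_t$ from them as in \eqref{ZC}.
By \eqref{QWQ}, we have $I\preceq V_t^TWV_t\preceq2I$, so
\begin{equation}\label{hat}
\tfrac12W^{1/2}Q_tW^{1/2}\preceq\hat Q_t\preceq W^{1/2}Q_tW^{1/2}.
\end{equation}
Since $W^{1/2}HW^{1/2}=H+\tau^{-1}I$, the mean $\hat H:=\E\hat Q_1$ satisfies
\[\hat H\succeq\tfrac12(H+\tau^{-1}I)\succeq(2\tau)^{-1}I,\qquad
\hat Q_t\preceq\Lambda(H+\tau^{-1}I)\preceq2\Lambda\hat H.\]
Thus the auxiliary cycle is covered by Lemma \ref{contract} with $2\tau$ and
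$2\Lambda$ in place of $\tau$ and $\Lambda$.

\medskip

b) \emph{Three likely events.}
We put
\[\nu:=N/\Lambda,\qquad T:=2\lceil4\Lambda\log\nu\rceil,\qquad
J:=\lfloor N/T\rfloor,\qquad p:=\lfloor J/36\rfloor.\]
We have $L>2$ and $\log L>0.73$, and hence $\log(c_0L\log L)\le18\log L$.
As $\nu/\log\nu$ is increasing for $\nu\ge3$, this gives
$\nu/\log\nu\ge5000L$.
From $T\le10\Lambda\log\nu$, we conclude that $J\ge400L\ge800$.
Therefore
\[p\ge\frac J{36}-1\ge6+\frac{48(J+1)}{2^{12}}\ge6+\frac{48\tau}T,\]
and $T\ge8\Lambda\log p$ holds because $p\le\nu$.
Lemma \ref{contract} and Markov's inequality yield
\[\Prob(\|\hat Z_N\|>2^{-9})\le2^{18p}\,n\,2^{-J}\le n\,2^{-J/2}\le\delta/8.\]

Next, let $D:=W^{1/2}-W^{-1/2}=(\tau H)^{-1}W^{-1/2}$, and consider
\[X_t:=\tau\hat Z_{t-1}^TDQ_tD\hat Z_{t-1}.\]
We have $\tau DHD=(I+\tau H)^{-1}\preceq I$, and $\hat Z_{t-1}$ has norm at most
one and is determined by $Q_1,\ldots,Q_{t-1}$.
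Hence $0\preceq X_t\preceq\Lambda I$ and $\E_{t-1}X_t\preceq I$.
The matrices $H^{-1/2}Q_tH^{-1/2}$ have the same two properties, and
$n\exp(-3\nu/8)\le\delta/8$.
Applying Lemma \ref{chernoff} twice, we see that the inequalities
\begin{equation}\label{events}
\|\hat Z_N\|\le2^{-9},\qquad\sum_{t=1}^NX_t\preceq2NI,\qquad
\sum_{t=1}^NQ_t\preceq2NH
\end{equation}
hold simultaneously with probability at least $1-\delta$.

\medskip

c) \emph{Conclusion.}
Assume \eqref{events}.
The upper bound in \eqref{two:sided} follows from Lemma \ref{upper}.
For the lower bound, let $e\in\R^n$ be arbitrary, and put
\[z:=W^{-1/2}e,\qquad w_t:=W^{-1/2}\hat Z_tz.\]
Then $w_t-w_{t-1}=-W^{-1/2}\hat Q_t\hat Z_{t-1}z\in\mc R(Q_t)$ and
$\langle e,w_0\rangle=\|z\|^2$.
We estimate the two terms on the right-hand side in Lemma \ref{path}.

By $W\succeq I$ and \eqref{move} with $s=\tau$, we have
\[\|W^{-1/2}Z_Ne\|\le\|z\|+\|e-Z_Ne\|\le\big(1+\sqrt{4+2^{15}}\big)\|z\|
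\le2^8\|z\|,\]
and hence
\[\langle Z_Ne,w_N\rangle=\langle W^{-1/2}Z_Ne,\hat Z_Nz\rangle
\le\tfrac12\|z\|^2.\]
For the second term, we split
\[Q_tw_{t-1}=Q_tW^{1/2}\hat Z_{t-1}z-Q_tD\hat Z_{t-1}z.\]
Inequality \eqref{hat}, identity \eqref{energy} for the auxiliary cycle, and
\eqref{events} give
\begin{align*}
\sum_t\|Q_tW^{1/2}\hat Z_{t-1}z\|^2
&\le2\sum_t\|\hat Q_t\hat Z_{t-1}z\|^2\le2\|z\|^2,\\
\sum_t\|Q_tD\hat Z_{t-1}z\|^2
&=\tau^{-1}\sum_tz^TX_tz\le2^{13}\|z\|^2.
\end{align*}
By the triangle inequality, we have
$(\sum_t\|Q_tw_{t-1}\|^2)^{1/2}\le65\sqrt2\,\|z\|\le2^7\|z\|$.
Now Lemma \ref{path} shows that
\[\|z\|^2\le\tfrac12\|z\|^2+2^7\|e\|_C\|z\|.\]
Together with \eqref{scale}, this yields
\[\|e\|_C^2\ge2^{-16}e^TW_\tau^{-1}e\ge2^{-28}e^TW_N^{-1}e.\qedhere\]
\end{proof}

\section{Application to the affine search}

We return to the system $Ax=b$ and draw the indices in \eqref{mirror}
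independently and uniformly from $\{1,\ldots,m\}$.
They are drawn once and reused in every cycle.
Then $H=A^TA/m$, and \eqref{assume} holds for every
\begin{equation}\label{leverage}
\Lambda\ge m\max_{1\le j\le m}a_j^T(A^TA)^{-1}a_j.
\end{equation}
The right-hand side lies between $n$ and $m$.
The choice $\Lambda=m$ is thus always admissible, and for tall matrices whose
rows have comparable leverage, we may take $\Lambda$ of order $n$.

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\delta\in(0,1)$ and $L:=\log(8n/\delta)$, let $\Lambda$ satisfy
\eqref{leverage}, and let $N\ge c_0\Lambda L\log L$.
Then, with probability at least $1-\delta$, the eigenvalues of $C$ satisfy
\begin{equation}\label{eigen}
c_1\mu_i\le\lambda_i\le\min\{1,9\mu_i\},\qquad
\mu_i:=\frac{N\sigma_i^2}{m+N\sigma_i^2},\qquad i=1,\ldots,n,
\end{equation}
and the following statements hold for all $b\in\mc R(A)$, $\ell\ge2$ and
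$k\ge0$.
\begin{itemize}
\item[a)] For every $x_0$, the affine search \eqref{search} generates the
iterates of Algorithm \ref{alg}, and
\[x_{k+1}=\argmin_{\xi\in\aff(x_0,\ldots,x_k,P(x_k))}\|\xi-x^*\|.\]
\item[b)] Its worst-case error is
\[\sup_{x_0\neq x^*}\frac{\|x_k-x^*\|}{\|x_0-x^*\|}
=\min_{\phi\in\Pi_k}\max_{1\le i\le n}|\phi(\lambda_i)|.\]
\item[c)] If $x^*-x_0=A^Ty$, then
\[\|x_k-x^*\|^2\le\frac{\|x_0-x^*\|^2+(m/N)\|y\|^2}{c_1(2k+1)^2}.\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{spectral}, the estimate \eqref{two:sided} holds with probability
at least $1-\delta$.
The eigenvalues of $NH(I+NH)^{-1}$ are $\mu_1\le\ldots\le\mu_n$, so the
Courant-Fischer theorem and $C\preceq I$ give \eqref{eigen}.
In particular, the matrix $C$ is positive definite, and Proposition \ref{short}
yields a) and b).

The formula $\phi(\sin^2\theta)=\sin((2k+1)\theta)/((2k+1)\sin\theta)$ defines
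a polynomial $\phi\in\Pi_k$ with $\lambda\phi(\lambda)^2\le(2k+1)^{-2}$ on
$[0,1]$.
By \eqref{krylov} and \eqref{two:sided}, we obtain
\[(2k+1)^2\|e_k\|^2\le e_0^TC^{-1}e_0\le c_1^{-1}e_0^TW_Ne_0.\]
Since $e_0^T(A^TA)^{-1}e_0\le\|y\|^2$, this proves c).
\end{proof}

We always have $\lambda_n=1$, because $Z_Na_{i_1}=0$.
By \eqref{eigen}, the condition number of $C$ that appears in the bound from
\cite{Hegland} is therefore within absolute constant factors of
\[1/\mu_1=1+\kappa^2/N.\]
Since \eqref{eigen} covers all eigenvalues, we can also use the composite
polynomials familiar from the analysis of conjugate gradients, see
\cite{Axelsson}.

\begin{corollary}\label{count}
Assume \eqref{eigen}, let $\eps\in(0,\frac12]$, and put
\[\theta_0:=0,\qquad
\theta_j:=\min\big\{j,\ (\sigma_j/\sigma_1)\log(1/\eps)\big\}
\quad\text{for }j\ge1.\]
Then Algorithm \ref{alg} reaches $\|x_k-x^*\|\le\eps\|x_0-x^*\|$ within
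\begin{equation}\label{complexity}
c_2\min_{0\le j<n}\Big(N+\frac{\sqrt{Nm}}{\sigma_{j+1}}\Big)
\Big(\log\frac1\eps+\theta_j\log\Big(2+\frac{\kappa^2}N\Big)\Big)
\end{equation}
projections, where $c_2$ is an absolute constant.
\end{corollary}

\begin{proof}
For $0<\alpha\le\beta$ and $k\ge1$, the scaled Chebyshev polynomial in $\Pi_k$
for the interval $[\alpha,\beta]$ has all its zeros in $[\alpha,\beta]$.
Its modulus is at most $1$ on $[0,\beta]$ and at most
$2\exp(-2k\sqrt{\alpha/\beta})$ on $[\alpha,\beta]$.
For $\alpha=\beta$, we take $(1-\lambda/\alpha)^k$.

Fix $j$.
If $j=0$, let $\phi_1:=1$.
Otherwise, let $\phi_1$ be either $\prod_{i\le j}(1-\lambda/\lambda_i)$ or the
Chebyshev polynomial for $[\lambda_1,\lambda_j]$ of degree
$\lceil\frac12\sqrt{\lambda_j/\lambda_1}\log(2/\eps)\rceil$, whichever has the
smaller degree.
By \eqref{eigen} and $\mu_j/\mu_1\le\sigma_j^2/\sigma_1^2$, the degree $k_1$ of
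$\phi_1$ is $O(\theta_j)$.
We have $|\phi_1(\lambda_i)|\le\eps$ for $i\le j$.
All zeros of $\phi_1$ lie in $[\lambda_1,1]$, so $|\phi_1|\le\lambda_1^{-k_1}$
on $[0,1]$.

Let $\phi_2$ be the Chebyshev polynomial for $[\lambda_{j+1},1]$ of degree
\[k_2:=\Big\lceil\tfrac12\lambda_{j+1}^{-1/2}
\big(\log(2/\eps)+k_1\log(1/\lambda_1)\big)\Big\rceil.\]
Then $|\phi_1\phi_2|\le\eps$ at all eigenvalues of $C$, so $k_1+k_2$ cycles
suffice by \eqref{minimax}.
Each of them consists of $2N$ projections.
The statement follows from \eqref{eigen}, the identity $1/\mu_1=1+\kappa^2/N$
and $N\mu_{j+1}^{-1/2}\le N+\sqrt{Nm}/\sigma_{j+1}$.
\end{proof}

\begin{remark}
We compare \eqref{complexity} with earlier bounds, for fixed $\delta$ and the
smallest admissible $N$.

\medskip

a) The term $j=0$ gives $O(N+\kappa\sqrt N)$ projections per digit.
For $\kappa^2\ge N$, this improves the guarantee in \cite{Rieger} by a factor of
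order $\kappa/\sqrt N$, and it removes the factor $\sigma_n^2$ from the bound
obtained from \cite{Hegland} and \cite{Oswald:15}.
It exceeds the bound $O(\kappa\sqrt\Lambda)$ for optimally tuned momentum in
\cite{Gower} by the factor $\sqrt{L\log L}$.

\medskip

b) The terms $j\ge1$ can be far smaller than the bounds for momentum methods.
Suppose that $\sigma_j\le2\sigma_1$ and $\sigma_{j+1}\ge1$ for some $j$, which
may be arbitrarily large, and take $\Lambda=m$.
Then Algorithm \ref{alg} needs
\[O\big(mL\log L\,\log(2\kappa)\big)\]
projections per digit, while the bounds in \cite{Gower}, \cite{Lee} and
\cite{Liu} are proportional to $\kappa$.
The same polynomial construction for Craig's method carries the factor
$\sigma_n/\sigma_{j+1}$, which can be of order $\sqrt m$.

\medskip

c) The matrix $NH(I+NH)^{-1}$ also arises when regularized problems are solved
by an inner iteration, as in the proximal point methods of \cite{Frostig}.
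Theorem \ref{spectral} shows that one fixed cycle of ordinary Kaczmarz steps has
the same effect on the spectrum up to constants.
\end{remark}

\begin{remark}
Proposition \ref{short} and Sections \ref{sec:det} and \ref{sec:rand} do not use
that the projectors have rank one or are drawn uniformly.
Hence \eqref{eigen} and statements a) and b) of Theorem \ref{main} also hold for
the block Kaczmarz method considered in \cite{Hegland}, with block $j$ drawn
with probability $\pi_j>0$.
The numbers $\sigma_i^2/m$ are then replaced with the eigenvalues of the mean
projector $H$, and $\Lambda=1/\min_j\pi_j$ is admissible.
\end{remark}

\section{Sharpness and limitations}

The upper bound from Lemma \ref{upper} holds for every arrangement of the drawn
rows.
On the event \eqref{events}, no rearrangement can therefore raise any eigenvalue
of $C$ by more than an absolute factor.
The next example shows that the length of the cycle is nearly optimal as well.

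\begin{example}
Let $A=I$, so that $\Lambda=m=n$.
If $N\le\frac12\Lambda\log n$, then by the coupon collector theorem, some row is
never drawn with probability tending to one as $n\to\infty$.
The matrix $C$ is then singular, and \eqref{eigen} fails.
\end{example}

One might hope to avoid the logarithm by shuffling the rows once, as in the
experiments in \cite{Rieger} and \cite{Hegland}.
A matrix of the type studied in \cite{Sun:Ye} rules this out.

\begin{example}
Let $m\ge2$, and let $A\in\R^{m\times m}$ satisfy
$AA^T=\frac12(I+\mathbf 1\mathbf 1^T)$.
Then $\sigma_1^2=\frac12$, and $\mu_1=\frac13$ for $N=m$.
Let $(i_1,\ldots,i_m)$ be any permutation.
Reordering the rows does not change $AA^T$, so we may assume $i_t=t$.
Define $e$ by $a_t^Te=(t+1)/2$ for all $t$.
By induction, we have $Z_te=e-a_1-\ldots-a_t$, so \eqref{energy} gives
$\|e\|_C^2=m$.
Since $(AA^T)^{-1}$ acts as $2I$ on the orthogonal complement of its eigenvector
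$\mathbf 1$, we also have
\[\|e\|^2=(Ae)^T(AA^T)^{-1}Ae
\ge2\sum_{t=1}^m\Big(\frac{t+1}2-\frac{m+3}4\Big)^2=\frac{m(m^2-1)}{24}.\]
Hence $\lambda_1\le24/(m^2-1)$, and the lower bound in \eqref{eigen} fails by a
factor of order $m^2$ for every permutation.
\end{example}

We do not know whether the factor $\log L$ in the cycle length is necessary.
The constants $c_0$ and $c_1$ were chosen to keep the proof short and are too
pessimistic to guide the choice of $N$ in practice.
All statements refer to exact arithmetic, and rounding errors can be expected to
delay the benefit from spectral gaps, as they do for conjugate gradients.

\end{document}
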